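# Separation Is Optimal for Almost All Correlated Messages on Two-Receiver Broadcast Channels, with an Outer Bound for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two dependent messages, uniform on a set of allowed pairs, are sent in one block over a two-receiver discrete memoryless broadcast channel. For every such channel and almost all sets with prescribed entropies, one of three separation schemes is shown to attain the least bandwidth expansion, and a strong converse holds. An outer bound based on maximal correlation is then proved for memoryless sources and all block lengths. It is asymptotically tight for projective-plane and random-graph sources on two families of weakly coupled channels, one Gaussian and one deterministic.**

## I. Introduction

Let $P_{YZ|X}$ be a broadcast channel (BC) whose first receiver wants a source $S$ and whose second receiver wants a dependent source $T$. A memoryless source is *admissible* at bandwidth expansion $R$ if $m$ source symbols can be sent in at most $Rm$ channel uses with error probabilities that vanish as $m\to\infty$. Let $K$ be the common part of $S$ and $T$. Let $\mathcal C$ be the capacity region for independent messages with rates $(R_0,R_1,R_2)$, where $R_0$ is the common rate. Logarithms are natural.

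Three simple ways to separate source and channel coding use the rate triples

$$\mathbf r_0=\big(H(K),\,H(S|K),\,H(T|K)\big) \tag{1}$$
$$\mathbf r_1=\big(H(T),\,H(S|T),\,0\big) \tag{2}$$
$$\mathbf r_2=\big(H(S),\,0,\,H(T|S)\big). \tag{3}$$

The first wastes the rate $I(S;T|K)$, and the others make one receiver decode both sources. Kramer, Liang and Shamai [3] showed that (1) is optimal on semi-deterministic BCs when $I(S;T|K)=0$, and that (2) is optimal for all sources when $Y$ is more capable than $Z$. Khezeli and Chen [5] extended the first result to all BCs and sharpened the outer bound of [4]. On the other hand, Han and Costa [1] (see also [2]) gave a source for which joint coding beats every separation scheme.

We ask whether such gains are the rule or the exception. We first use the correlated messages of Choi and Pradhan [6], where the source block is a uniform edge of a bipartite graph. They studied the parameters for which *some* graph can be sent and left open what happens for the other graphs. Theorem 1 answers this for almost all graphs on every discrete memoryless BC: nothing improves on the best of (1)-(3). The closest earlier result that we know is that of Muchnik and of Chernov et al. [7], which treats the noiseless Gray-Wyner network in terms of Kolmogorov complexity.

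Theorem 1 concerns one large block, and it does not apply to long memoryless repetitions of a fixed source. For these we prove a new outer bound, Theorem 2. On certain weakly coupled channels, it shows that a source with $I(S;T)\approx H(S)/2$ can gain almost nothing over separate compression, at any block length. We do not settle the memoryless problem for general channels.

## II. Bounds on the Admissible Source Region

### A. Correlated Messages

Fix entropy rates $h=(h_K,h_S,h_T,h_{ST})$ with $h_K\ge0$ and

$$\max\{h_S,h_T\}<h_{ST}\le h_S+h_T-h_K. \tag{4}$$

For a size parameter $\ell$, put

$$N_0=\lceil e^{\ell h_K}\rceil,\quad N_1=\lceil e^{\ell(h_S-h_K)}\rceil,\quad N_2=\lceil e^{\ell(h_T-h_K)}\rceil,\quad M=\lceil e^{\ell h_{ST}}\rceil. \tag{5}$$

Let $\Omega=[N_0]\times[N_1]\times[N_2]$, and for $\omega\in\Omega$ write $s(\omega)=(\omega_0,\omega_1)$ and $t(\omega)=(\omega_0,\omega_2)$. Every $M$-element set $G\subseteq\Omega$ defines a source: $\omega$ is uniform on $G$, and $(K,S,T)=(\omega_0,s(\omega),t(\omega))$. The encoder and both decoders may depend arbitrarily on $G$.

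The triples (1)-(3) become

$$\mathbf r_0=(h_K,h_S-h_K,h_T-h_K),\quad \mathbf r_1=(h_T,h_{ST}-h_T,0),\quad \mathbf r_2=(h_S,0,h_{ST}-h_S).$$

Define

$$R^*(h)=\inf\{R>0:\ \mathbf r_j/R\in\mathcal C\text{ for some }j\in\{0,1,2\}\}. \tag{6}$$

*Theorem 1:* Fix a memoryless BC with finite alphabets, rates $h$ satisfying (4), $R>0$ and $0<\eta<1$. Let $n=\lfloor R\ell\rfloor$. There is a $c>0$ such that, for all large $\ell$, the following holds for all but a fraction $\exp(-e^{c\ell})$ of the $M$-element sets $G$.

(a) If $R>R^*(h)$, some length-$n$ code makes both receivers correct with probability at least $1-\eta$.

(b) If $R<R^*(h)$, every length-$n$ code makes both receivers correct with probability less than $\eta$.

Theorem 1 also gives the best inner bound that uses only entropies and holds for general sources. Let $(S_\ell,T_\ell)$ be finite-valued pairs, and let $K_\ell$ be a function of $S_\ell$ and also of $T_\ell$. Say that this sequence *has rates* $h$ if the self-informations of $K_\ell$, $S_\ell$, $T_\ell$ and $(S_\ell,T_\ell)$, divided by $\ell$, converge in probability to the four entries of $h$.

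*Corollary 1:* Take the BC and $h$ as in Theorem 1. If $R>R^*(h)$, every sequence with rates $h$ can be sent reliably in $\lfloor R\ell\rfloor$ channel uses. If $R<R^*(h)$, some such sequence cannot.

*Remark 1:* By the Körner-Marton theorem [8], $\mathbf r_1/R\in\mathcal C$ if and only if

$$h_T/R\le I(W;Z),\qquad h_{ST}/R\le\min\{I(X;Y),\ I(X;Y|W)+I(W;Z)\} \tag{7}$$

for some Markov chain $W-X-YZ$. The case of $\mathbf r_2$ is symmetric. Thus $R^*(h)$ has a single-letter form whenever $\mathcal C$ does. If $h_K=0$, the private-message capacity region suffices.

*Remark 2:* A memoryless source can time-share the three schemes. Theorem 1 shows that a typical single block cannot, so no convex hull appears in (6).

### B. Memoryless Sources

Let $(S,T)$ now be memoryless, with finite alphabets, positive marginals and maximal correlation $\rho$. The channel alphabets may be continuous.

Say that a law $Q$ on $\mathcal Y\times\mathcal Z$ *has index* $\kappa\in[0,1]$ if the following holds for every $n$. There are linear maps $A_n$ on $L^2(Q_Y^n)$ and $B_n$ on $L^2(Q_Z^n)$, with values in a common Hilbert space, such that

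$$\mathbb E_{Q^n}[f(Y^n)g(Z^n)]=\langle A_nf,B_ng\rangle \tag{8}$$
$$\|A_n1_D\|^2\le Q_Y^n(D)^{2-\kappa},\qquad \|B_n1_E\|^2\le Q_Z^n(E)^{2-\kappa} \tag{9}$$

for all functions $f,g$ and all events $D,E$. Lemma 1 below gives explicit values of $\kappa$. Define

$$\Delta_\kappa=\tfrac12\log\Big(1-\rho+\rho\sum_sP_S(s)^{1-\kappa}\Big)+\tfrac12\log\Big(1-\rho+\rho\sum_tP_T(t)^{1-\kappa}\Big). \tag{10}$$

*Theorem 2:* Let $\widetilde P_{YZ|X}$ be any channel with the same two marginal channels as the BC, and let $Q$ have index $\kappa$. A memoryless source that is admissible at $R$ satisfies

$$H(S)+H(T)-\Delta_\kappa\le R\,\sup_{P_X}\ \mathbb E\,D\big(\widetilde P_{YZ|X}(\cdot|X)\,\big\|\,Q\big) \tag{11}$$

where $P_X$ obeys the average input constraint, if there is one.

*Remark 3:* Sato's cooperative argument [16] gives (11) with $I(S;T)$ in place of $\Delta_\kappa$. If both alphabets have size $N$, then $\Delta_\kappa\le\rho N^\kappa$. This can tend to zero while $I(S;T)$ tends to infinity.

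## III. Examples

### A. Semi-Deterministic BCs

Let $Y$ be a function of $X$ and let $h_K=0$. By [9], [10], we have $\mathbf r_0/R\in\mathcal C$ if and only if

$$h_S/R\le H(Y),\qquad h_T/R\le I(V;Z),\qquad (h_S+h_T)/R\le H(Y|V)+I(V;Z) \tag{12}$$

for some Markov chain $V-X-YZ$. The admissible region for almost all correlated messages is therefore, up to its boundary, the union of (12), (7) and the mirror image of (7). For $h_K>0$, replace (12) by the bounds of [3, Thm. 3], with $h_S+h_T-h_K$ in place of $H(ST)$.

The Han-Costa source has $H(S)=H(T)=\log3-\frac23\log2$ and $H(ST)=\log3$, and it is admissible on the Blackwell channel at $R=1$. This channel has binary outputs, and its sum capacity $\log3$ is attained at equal rates. Hence $\mathbf r_1$ and $\mathbf r_2$ need $R\ge\log3/\log2$, and almost all correlated messages with the same entropies need

$$R^*(h)=2-\frac{4\log2}{3\log3}\approx1.159. \tag{13}$$

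### B. Weakly Coupled BCs

*Lemma 1:* (a) A bivariate Gaussian law with correlation $\theta\in[0,1)$ has index $2\theta/(1+\theta)$.

(b) Let $Q$ have finite alphabets and maximal correlation $\theta$. Let all its marginal probabilities be at least $1/(1+e^u)$, where $u>0$. Then $Q$ has index $\kappa\in(0,1)$ if

$$\theta\le\frac{\sinh(u\kappa/2)}{\sinh(u-u\kappa/2)}. \tag{14}$$

*Proof:* For (a), standardize the marginals and let $A_n=B_n$ be the Ornstein-Uhlenbeck operator with parameter $\sqrt\theta$. Nelson's inequality $\|A_nf\|_2\le\|f\|_{1+\theta}$ gives (9); see [21, Ch. 11].

For (b), take the singular value decomposition $\mathbb E_Q[fg]=\sum_i\sigma_i\langle f,u_i\rangle\langle g,v_i\rangle$. Put $Af=(\sqrt{\sigma_i}\langle f,u_i\rangle)_i$ and $A_n=A^{\otimes n}$, and define $B_n$ likewise. Let $\mathsf Nf=\mathbb Ef+\sqrt\theta\,(f-\mathbb Ef)$. Then $A^*A\preceq\mathsf N^2$, and this order is preserved by tensor powers. The hypercontractive inequality of Latała-Oleszkiewicz and Wolff [21, Thm. 10.18], in its tensorized form, states that (14) implies $\|\mathsf N^{\otimes n}f\|_2\le\|f\|_{2/(2-\kappa)}$. This gives (9). ■

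We consider two families of channels.

The *Gaussian BC* has input $X\in\mathbb R^2$ with average power at most $\mathsf P$. Its outputs are $g_1\cdot X$ and $g_2\cdot X$ plus unit-variance Gaussian noises, where $g_1,g_2$ are unit vectors and $g_1\cdot g_2=\gamma\in[0,1)$. Put $u_\pm=1+\mathsf P(1\pm\gamma)/2$ and

$$C=\tfrac12\log(u_+u_-),\qquad \kappa=\frac{2\gamma}{1+\gamma}. \tag{15}$$

The *distinct-symbol BC* is deterministic. Its input is any pair $(y,z)\in[k]^2$ with $y\ne z$, where $k\ge4$. Put

$$C=\log(k(k-1)),\qquad \kappa=\frac{\log2}{\log(k-1)}. \tag{16}$$

Let $R_{\min}$ be the infimum of the $R$ at which a given memoryless source is admissible.

*Theorem 3:* For either channel, every memoryless source with two alphabets of size $N$ satisfies

$$\frac{H(S)+H(T)-\rho N^\kappa}{C}\le R_{\min}\le\frac{2\max\{H(S),H(T)\}}{C}. \tag{17}$$

*Proof:* In both cases $C$ is the sum capacity [22], [9]. By symmetry and time-sharing, $(0,C/2,C/2)\in\mathcal C$. Compressing $S$ and $T$ separately gives the upper bound.

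For the distinct-symbol BC, let $Q$ be uniform on the allowed pairs, so that every divergence in (11) equals $C$. Here $\theta=1/(k-1)$, and we take $u=\log(k-1)$. Since $u\kappa/2=\log\sqrt2$, the numerator in (14) is $1/\sqrt8$ and the denominator is at most $e^u/\sqrt8$. So (14) holds, and Theorem 2 applies.

For the Gaussian BC, the outputs $(Y\pm Z)/\sqrt2$ equal $\sqrt{1\pm\gamma}\,X_\pm$ plus noise, where $X_\pm$ are orthonormal coordinates of $X$. Let $\widetilde P$ make these two noises independent, with variances $\nu(1\pm\gamma)/u_\pm$. Choose $\nu$ so that the variances sum to 2. The marginal channels are then unchanged, and $2-1/u_+-1/u_-=\mathsf P/\nu$.

Let $Q$ be the centered Gaussian law with variances $\nu$ and correlation $\gamma$. Then

$$\mathbb E\,D(\widetilde P_{YZ|X}\|Q)=C+\frac12\Big(\frac1{u_+}+\frac1{u_-}+\frac{\mathbb E\|X\|^2}{\nu}-2\Big)\le C. \tag{18}$$

Lemma 1(a) and Theorem 2 complete the proof. ■

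### C. Sources with Small Maximal Correlation

*Corollary 2:* Consider either channel of Theorem 3.

(a) Let $(S,T)$ be a uniform incident point-line pair in a projective plane of order $q$. If $\kappa<1/4$, that is, if $\gamma<1/7$ or $k\ge18$, then as $q\to\infty$,

$$R_{\min}=\frac{H(S)+H(T)}{C}-o(1),\qquad\text{although}\qquad \frac{I(S;T)}{H(S)}\to\frac12. \tag{19}$$

(b) Let $h$ satisfy (4) with $h_K=0$, $h_S=h_T$ and $2\kappa h_S<h_{ST}-h_S$. For a fraction of the sets $G$ that tends to one, the memoryless source whose letters are uniform on $G$ has $R_{\min}=2\ell h_S/C+O(1)$.

*Proof:* In (a), $N=q^2+q+1$, and the incidence matrix has singular values $q+1$ (once) and $\sqrt q$. Thus $\rho=\sqrt q/(q+1)$ and $\rho N^\kappa=O(q^{2\kappa-1/2})$.

In (b), put $N=N_1$ and $d=M/N$. First include each pair in $G$ independently with probability $d/N$. By the matrix Bernstein inequality [23], the adjacency matrix is within $\ell\sqrt d$ of its rank-one mean in operator norm, except with probability at most $2Ne^{-\ell^2/3}$ for large $\ell$. The most likely size of $G$ is $M$. Conditioning on $|G|=M$ therefore multiplies the failure probability by at most $N^2+1$, and it still tends to zero.

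With probability tending to one, all degrees also lie in $[d/2,2d]$ (see Sec. IV). The degree-normalized adjacency matrix is then within $2\ell/\sqrt d$ of a rank-one matrix. Its second singular value is $\rho$, so $\rho N^\kappa\to0$. Finally, $H(S)$ and $H(T)$ equal $\ell h_S+O(1)$. Apply (17). ■

*Remark 4:* The capacity-region comparison of [5, Thm. 6] does not give (19). Its condition holds whenever $R\,\mathcal C$ contains all nonnegative triples with

$$R_0+R_1\le H(S),\qquad R_0+R_2\le H(T),\qquad R_0+R_1+R_2\le H(ST).$$

Write $H=H(S)=H(T)$ and $I=I(S;T)$. The maximal vertices of this polytope are $(H,0,0)$, $(I,H-I,H-I)$, $(0,H,H-I)$ and $(0,H-I,H)$.

Take the distinct-symbol BC with even $k\ge18$. Its capacity region contains $(\log k,0,0)$, as well as $(0,\log k,\log(k-1))$ and its mirror image. Sending symbols of opposite parity achieves $(\log2,\log\frac k2,\log\frac k2)$. Since $I\ge H/4$, the condition of [5, Thm. 6] already holds at the single-user bound $R=H/\log k$. The true value is $2H/\log(k(k-1))-o(1)$, which is larger by a constant factor.

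## IV. Proof of Theorem 1

The converse rests on a dichotomy. A receiver either nearly decodes both sources, or its output statistics can be reproduced from a small sample of the codebook. If the second case holds for both receivers, the sample is too short to describe $G$. We show that the same decoders then work for a constant fraction of all of $\Omega$.

The sampling step is the soft-covering argument of Han and Verdú [11]. Counting samples comes from sample compression [13], and the minimax step from proofs of the dense model theorem [12].

Call $G$ *regular* if every value of $s(\omega)$, and every value of $t(\omega)$, occurs in $G$ between one half and twice the average number of times. By (4), these averages grow exponentially in $\ell$. Chernoff bounds hold for sampling without replacement [15], so all but a fraction $\exp(-e^{c'\ell})$ of the sets are regular, for some $c'>0$. Every sequence of regular sets has rates $h$.

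### A. Achievability

Let $R>R^*(h)$, so that $\mathbf r_j/R'\in\mathcal C$ for some $j$ and some $R'<R$. Each $\mathbf r_j$ delivers a positive rate to both receivers, so $\mathcal C$ contains a small cube with a corner at the origin. By convexity, $(\mathbf r_j+(2\epsilon,2\epsilon,2\epsilon))/R\in\mathcal C$ for some $\epsilon>0$.

Take any sequence with rates $h$. With probability tending to one, $K_\ell$ lies in a fixed set of at most $e^{\ell(h_K+\epsilon)}$ values. Likewise, $S_\ell$ lies in a set of at most $e^{\ell(h_S-h_K+\epsilon)}$ values determined by $K_\ell$, and similarly for the other entries of (1)-(3).

Send the three indices belonging to $\mathbf r_j$ with a channel code, after adding cyclic shifts. Uniform independent shifts make the messages uniform and independent, so some fixed shifts give vanishing error. This proves the first part of Corollary 1. It applies along every sequence of regular sets, which proves (a).

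### B. Two Lemmas

We use the blowing-up lemma [14] in the following form. Suppose a set has probability at least a fixed $\eta'>0$ under a product law on $\mathcal Y^n$. Then its Hamming neighborhood of radius $n^{2/3}$ has probability $1-o(1)$, uniformly in the set and the law.

To *blow up* a list decoder, replace its list at $y^n$ by the union of its lists over the ball of radius $n^{2/3}$ around $y^n$. The list size grows by a factor $e^{o(n)}$. Every codeword with success probability at least $\eta'$ then has success probability $1-o(1)$.

*Lemma 2:* Fix $\eta'>0$. Suppose that for infinitely many $n$ there are message sets of sizes $e^{nR_i+o(n)}$, $i=0,1,2$, and two list decoders with list sizes $e^{o(n)}$. Suppose also that at least a fraction $\eta'$ of the message triples have a codeword for which each list contains its intended message pair with probability at least $\eta'$. Then $(R_0,R_1,R_2)\in\mathcal C$.

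*Proof:* Let $(W,U,V)$ be uniform on those triples, and send the corresponding codeword. Blowing up and Fano's inequality give $H(WU|Y^n)=o(n)$ and $H(WV|Z^n)=o(n)$. The entropy of $(W,U,V)$ is within $\log(1/\eta')$ of its maximum. Hence $I(U;V|W)=O(1)$, and the following hold up to $o(n)$:

$$I(W;Y^n)=I(W;Z^n)=nR_0,\quad I(U;Y^n|W)=nR_1,\quad I(V;Z^n|W)=nR_2. \tag{20}$$

Let $\mu=\min\{I(W;Y^n),I(W;Z^n)\}$. Marton's inner bound [9], [10], applied to the $n$-letter channel, achieves every nonnegative triple with

$$nR_0'\le\mu,\qquad n(R_0'+R_1')\le I(WU;Y^n),\qquad n(R_0'+R_2')\le I(WV;Z^n),$$
$$n(R_0'+R_1'+R_2')\le\mu+I(U;Y^n|W)+I(V;Z^n|W)-I(U;V|W).$$

By (20), this includes $(1-\epsilon)(R_0,R_1,R_2)$ for any $\epsilon\in(0,1)$ once $n$ is large. The region $\mathcal C$ is closed, so the lemma follows. ■

Let $P$ be a law of $(\omega,x^n)$ on $\Omega\times\mathcal X^n$. When $x^n$ is sent, write $P^{(1)}$ for the law of $(s(\omega),Y^n)$ and $P^{(2)}$ for the law of $(t(\omega),Z^n)$. With $\mathrm{TV}$ denoting total variation distance, put

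$$\mathsf d(P,P')=\mathrm{TV}(P^{(1)},P'^{(1)})+\mathrm{TV}(P^{(2)},P'^{(2)}). \tag{21}$$

A *sketch* is the empirical law of $L=\lceil M/n^2\rceil$ points of $\Omega\times\mathcal X^n$. For $0<\delta<1$, let $\mathcal P_\delta$ be the set of laws that give each $\omega$ probability at most $1/(\delta|\Omega|)$.

*Lemma 3:* Fix $\delta$. For large $\ell$, all but a fraction $\exp(-\delta^2M/4000)$ of the sets $G$ have the following property. Let $G'\subseteq G$ with $|G'|\ge\delta M$, and let $P$ be any law whose $\omega$-marginal is uniform on $G'$. Then every sketch $\widehat P$ satisfies

$$\min_{P'\in\mathcal P_\delta}\mathsf d(P',\widehat P)\le\mathsf d(P,\widehat P)+\tfrac1{20}. \tag{22}$$

*Proof:* Fix $\widehat P$ before drawing $G$, and let $d^*$ be the left side of (22). For $[0,1]$-valued functions $\phi$ and $\psi$, put

$$u(\omega,x^n)=\mathbb E[\phi(s(\omega),Y^n)+\psi(t(\omega),Z^n)\mid x^n]-\mathbb E_{\widehat P^{(1)}}\phi-\mathbb E_{\widehat P^{(2)}}\psi. \tag{23}$$

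Then $|u|\le2$ and $\mathsf d(P',\widehat P)=\max_{\phi,\psi}\mathbb E_{P'}u$. By the minimax theorem, a single pair $(\phi,\psi)$ gives $\mathbb E_{P'}u\ge d^*$ for all $P'\in\mathcal P_\delta$. Fix this pair.

Put $v(\omega)=\min_{x^n}u(\omega,x^n)$. Let $\tau$ be a $\delta$-quantile of $v$ under the uniform law on $\Omega$, and put $w=\max\{\tau-v,0\}\in[0,4]$. Consider a law in $\mathcal P_\delta$ that puts the largest allowed mass on $\{v<\tau\}$, puts the rest on $\{v=\tau\}$, and uses minimizing codewords. It shows that

$$d^*\le\tau-\frac1{\delta|\Omega|}\sum_{\omega\in\Omega}w(\omega). \tag{24}$$

On the other hand, $u\ge\tau-w$. Every $P$ as in the lemma therefore satisfies

$$\mathsf d(P,\widehat P)\ge\mathbb E_Pu\ge\tau-\frac1{\delta M}\sum_{\omega\in G}w(\omega). \tag{25}$$

So (22) holds for all $G'$ and $P$ unless the average of $w$ on $G$ exceeds its average on $\Omega$ by more than $\delta/20$. The function $w$ does not depend on $G$. By Hoeffding's inequality for sampling without replacement [15], this event has probability at most $\exp(-\delta^2M/3200)$.

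There are at most $(|\Omega||\mathcal X|^n)^L=\exp(O(M/n))$ sketches. A union bound completes the proof. ■

### C. The Converse

Let $R<R^*(h)$ and $\delta=\eta/6$. Suppose that for infinitely many $\ell$, some regular $G$ with the property of Lemma 3 has a code with success probability at least $\eta$. We derive a contradiction.

We may take the code to be deterministic, with codewords $x^n(\omega)$. Let $G_*$ be the set of $\omega\in G$ whose success probability is at least $\eta/2$. Then $|G_*|\ge\eta M/2=3\delta M$. Blowing up the decoders gives lists $\Lambda_1(y^n)$ and $\Lambda_2(z^n)$ of size $e^{o(n)}$. They contain $s(\omega)$ and $t(\omega)$ with probability $1-o(1)$, uniformly over $\omega\in G_*$.

For $\omega\in G$, define

$$\mu_\omega(s,y^n)=1\{s=s(\omega)\}\,P^n_{Y|X}(y^n|x^n(\omega)),\qquad \bar\mu=\sum_{\omega\in G}\mu_\omega. \tag{26}$$

Call $(s,y^n)$ *heavy for* $\omega$ if $\mu_\omega(s,y^n)>\bar\mu(s,y^n)/n^3$. Each pair is heavy for at most $n^3$ values of $\omega$. Define heavy pairs $(t,z^n)$ in the same way.

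Let $G_1$ consist of the $\omega\in G_*$ for which $(s(\omega),Y^n)$ is heavy for $\omega$ with probability at least $1/10$. Define $G_2$ likewise for the second receiver, and let $G_0=G_*\setminus(G_1\cup G_2)$. Along a subsequence, the same one of these three sets has at least $\delta M$ elements.

*Case 1: $|G_1|\ge\delta M$.* Let receiver 1 list every $\omega$ such that $s(\omega)\in\Lambda_1(y^n)$ and $(s(\omega),y^n)$ is heavy for $\omega$. This list has size $e^{o(n)}$. For $\omega\in G_1$, it contains $\omega$ with probability at least $1/10-o(1)$. Receiver 2 uses $\Lambda_2$.

Treat $t(\omega)$ as the common message. Treat the rank of $\omega$ among the elements of $G$ with the same $t(\omega)$ as the first private message. By regularity, this rank is at most $2M/(N_0N_2)$, so $G_1$ occupies at least a fraction $\delta/2$ of the message pairs. Lemma 2 gives $\mathbf r_1/R\in\mathcal C$.

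*Case 2: $|G_2|\ge\delta M$.* The same argument gives $\mathbf r_2/R\in\mathcal C$.

*Case 3: $|G_0|\ge\delta M$.* Let $P$ be the law of $(\omega,x^n(\omega))$ for $\omega$ uniform on $G_0$. Let $\widehat P$ be the empirical law of $L$ independent samples from $P$. Then $\widehat P^{(1)}$ is the average of $L$ independent copies of $\mu_\omega$, and its mean is $P^{(1)}$.

Split each $\mu_\omega$ into its restriction to heavy pairs and the remaining light part. The heavy part has mass at most $1/10$, so it contributes at most $1/5$ to $\mathbb E\|\widehat P^{(1)}-P^{(1)}\|_1$. At each $(s,y^n)$, the average of the light parts has variance at most $\bar\mu(s,y^n)P^{(1)}(s,y^n)/(n^3L)$. By the Cauchy-Schwarz inequality, the light parts contribute at most

$$\sum_{s,y^n}\sqrt{\frac{\bar\mu(s,y^n)P^{(1)}(s,y^n)}{n^3L}}\le\sqrt{\frac M{n^3L}}\le n^{-1/2}. \tag{27}$$

The same bounds hold for the second receiver. Hence some sketch satisfies $\mathsf d(P,\widehat P)\le1/5+n^{-1/2}$. By Lemma 3 and the triangle inequality, there is a $P'\in\mathcal P_\delta$ with

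$$\mathsf d(P',P)\le\tfrac25+\tfrac1{20}+2n^{-1/2}. \tag{28}$$

The event $s(\omega)\notin\Lambda_1(Y^n)$ depends only on $(s(\omega),Y^n)$, and similarly at the second receiver. Both events have probability $o(1)$ under $P$. By (28), their probabilities under $P'$ sum to at most $1/2$ for large $n$.

By Markov's inequality, $P'$ gives mass at least $1/3$ to the pairs $(\omega,x^n)$ whose two conditional failure probabilities sum to at most $3/4$. Since $P'\in\mathcal P_\delta$, at least $\delta|\Omega|/3$ elements of $\Omega$ have a codeword for which each list succeeds with probability at least $1/4$. Lemma 2 gives $\mathbf r_0/R\in\mathcal C$.

Each case contradicts $R<R^*(h)$. The sets that are not regular, or that fail Lemma 3, form a doubly exponentially small fraction. This proves (b) and the second part of Corollary 1. ■

## V. Proof of Theorem 2

We run the decoders on outputs drawn from $Q^n$ and bound how often their decisions look like a source pair. Maximal correlation tensorizes as in Witsenhausen [17]; Kang and Ulukus [18] used this for multiple-access channels. Our use of (9) follows Bogdanov and Mossel [19]. Applying it to every subset of source coordinates resembles the blockwise-density argument of [20].

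Take a sequence of codes with $n\le Rm$ and vanishing error probabilities. In this section $s,t$ denote length-$m$ strings, with probabilities $p(s)$, $p(t)$ and $p(s,t)$. Let $D_s\subseteq\mathcal Y^n$ and $E_t\subseteq\mathcal Z^n$ be the decoding sets.

Replace $D_s$ by the empty set whenever $Q_Y^n(D_s)>m\,p(s)$. The sets $D_s$ are disjoint, so this increases the error probability by at most $1/m$. Do the same for $E_t$. Define

$$a(s)=\frac{A_n1_{D_s}}{p(s)},\qquad b(t)=\frac{B_n1_{E_t}}{p(t)}. \tag{29}$$

By (8),

$$\Sigma:=\sum_{s,t}\frac{p(s,t)}{p(s)p(t)}\,Q^n(D_s\times E_t)=\mathbb E\langle a(S^m),b(T^m)\rangle. \tag{30}$$

Choose orthonormal bases $(u_i)$ of $L^2(P_S)$ and $(v_i)$ of $L^2(P_T)$ with $u_0=v_0=1$ and $\mathbb E[u_i(S)v_j(T)]=\sigma_i1\{i=j\}$, where $0\le\sigma_i\le\rho$ for $i\ge1$. Expand $a$ and $b$ in the product bases, with vector coefficients $\hat a(\mathbf i)$ and $\hat b(\mathbf i)$. Let $|\mathbf i|$ be the number of nonzero entries of $\mathbf i$. The Cauchy-Schwarz inequality gives

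$$\Sigma^2\le\Big(\sum_{\mathbf i}\rho^{|\mathbf i|}\|\hat a(\mathbf i)\|^2\Big)\Big(\sum_{\mathbf i}\rho^{|\mathbf i|}\|\hat b(\mathbf i)\|^2\Big). \tag{31}$$

A random set that includes each coordinate independently with probability $\rho$ contains the support of $\mathbf i$ with probability $\rho^{|\mathbf i|}$. The first factor in (31) therefore equals

$$\sum_{J\subseteq[m]}\rho^{|J|}(1-\rho)^{m-|J|}\ \mathbb E\big\|\mathbb E[a(S^m)\mid S_J]\big\|^2. \tag{32}$$

Let $D(s_J)$ be the union of the $D_s$ over the strings $s$ that extend $s_J$. The union is disjoint, so

$$\mathbb E[a(S^m)\mid S_J=s_J]=\frac{A_n1_{D(s_J)}}{p(s_J)},\qquad Q_Y^n(D(s_J))\le m\,p(s_J). \tag{33}$$

Now (9) gives

$$\mathbb E\big\|\mathbb E[a(S^m)\mid S_J]\big\|^2\le m^2\sum_{s_J}p(s_J)^{1-\kappa}=m^2\Big(\sum_{s'\in\mathcal S}P_S(s')^{1-\kappa}\Big)^{|J|}. \tag{34}$$

Insert (34) into (32), sum over $J$, and treat $b$ in the same way. The result is

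$$\Sigma\le m^2e^{m\Delta_\kappa}. \tag{35}$$

Fix $\epsilon>0$. Let $\mathcal E$ be the event that $Y^n\in D_{S^m}$, $Z^n\in E_{T^m}$ and

$$p(S^m)\,p(T^m)\le e^{-m(H(S)+H(T)-\epsilon)}.$$

Each error probability depends only on one marginal channel. Thus, when the code is used on $\widetilde P_{YZ|X}$, the event $\mathcal E$ has probability $\alpha=1-o(1)$. Under $P_{ST}^m\times Q^n$, its probability $\beta$ satisfies

$$\beta\le e^{-m(H(S)+H(T)-\epsilon)}\,\Sigma\le m^2e^{-m(H(S)+H(T)-\Delta_\kappa-\epsilon)}. \tag{36}$$

The divergence between these two laws of $(S^m,T^m,Y^n,Z^n)$ is at most $\sum_{i=1}^n\mathbb E\,D(\widetilde P_{YZ|X}(\cdot|X_i)\|Q)$. This is at most $n$ times the supremum in (11), as one sees by taking $P_X$ to be the time-averaged input law. By data processing, the same divergence is at least $\alpha\log(1/\beta)-\log2$. Divide by $m$, use (36), and let $m\to\infty$ and then $\epsilon\to0$. ■
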